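\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Var}{\operatorname{Var}}

\title{RootDICE: Offline Estimation of Stationary Values\\ with Arbitrary Features, and Why the Ratio Must Be a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an off-policy counterpart of the Tsitsiklis--Van Roy theorem for the density ratio between the distribution of a target policy and an unknown sampling distribution.
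Our algorithm, RootDICE, models the \emph{square root} of the ratio linearly and costs $O(K)$ per step with $K$ features.
For any features that span a positive function, it converges almost surely to a unique limit, under both the discounted and the average reward criterion.
It needs no realizability, no regularization and no nonsingularity condition on the dynamics.
With discounting, the Hellinger error of the limit is at most $2/(1-\sqrt{\gamma})$ times that of the best nonnegative function in the span, whatever the sampling distribution.
We also give a bound for the average reward criterion, and finite sample bounds.
These results rest on a new objective that is convex-concave on every single transition.
Finally, we show that the square is forced.
In a class of updates that includes those of GenDICE and GradientDICE, with any finite set of smooth critic features, no other link function allows both convex-concavity and consistency.
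In particular, the linear parameterization does not.
\end{abstract}

\section{Introduction}

On-policy evaluation with linear features has a complete basic theory.
\citet{tsitsiklis1997} show that temporal difference (TD) learning converges for arbitrary features, and that the error of its limit exceeds the best possible error by a factor depending only on the discount $\gamma$.
The features therefore only need to be approximately right.

Off-policy, both statements fail.
TD can diverge \citep{baird1995}.
Gradient TD methods restore convergence \citep{sutton2009}, but their limit can be arbitrarily bad even when the features are nearly exact \citep{kolter2011}.
For value functions this cannot be repaired: in the norm of the data, the optimal approximation factor for learners that see states through their features is not bounded by any function of $\gamma$ \citep{amortila2023}.

An alternative is to learn the ratio $\tau_*$ between the target distribution and the sampling distribution \citep{hallak2017,liu2018}.
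DualDICE \citep{nachum2019} does so without knowing the behavior policies, and GenDICE \citep{gendice} also covers the average reward criterion.
GenDICE keeps its estimate positive with a link such as $(\cdot)^2$, softplus or $\exp$.
\citet{gradientdice} observe that these links destroy the convex-concavity of its objective.
Their method, GradientDICE, removes the link and provably converges with linear features.
However, their consistency result needs features that span all functions, and they leave open the quality of the limit when the features do not represent $\tau_*$.
Recently, \citet{fore} showed that a fitted iteration over log-ratios is consistent under realizability alone.
It solves a sequence of optimization problems, and its approximation factor depends on a uniform bound on the log-ratios.

In this paper, we obtain both halves of the Tsitsiklis--Van Roy theorem off-policy.
We keep GenDICE's square, $\tau=(Xw)^2$, and change the objective.
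The new objective is convex-concave on each transition, and it reduces to a single closed-form update, which we call RootDICE.
RootDICE converges for arbitrary features under both criteria (Theorem~\ref{thm:conv}).
Its limit satisfies
\[
\|Xw_\infty-\sqrt{\tau_*}\|\le\frac{2}{1-\sqrt\gamma}\,\min_{Xw\ge0}\|Xw-\sqrt{\tau_*}\|
\]
in the norm of the data, with an analogous bound at $\gamma=1$ (Theorem~\ref{thm:approx}).
A dimension-free version of the displayed bound holds after finitely many samples (Theorem~\ref{thm:finite}).
To our knowledge, this is the first behavior-agnostic method that has $O(K)$ cost per step, converges for arbitrary features, and has an approximation factor depending on $\gamma$ alone.

We then ask which other links could have been used.
Among smooth updates whose optimal auxiliary variables are a fixed affine function of the true weights, convex-concavity and consistency together force the square link, and they determine the update up to a constant (Theorem~\ref{thm:rigid}).
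So the conflict that \citet{gradientdice} describe is real for softplus and $\exp$.
It also affects their own linear model, and it disappears exactly for the square.

\section{Background}

We consider a finite MDP with reward function $r$, and a target policy $\pi$.
Let $\Z$ be the set of state-action pairs, $P_\pi$ the transition matrix on $\Z$ under $\pi$, and $\mu_0$ the initial distribution on $\Z$.
For $\gamma\in[0,1]$, the target distribution $d_\gamma$ is the probability vector that solves
\[
d_\gamma=(1-\gamma)\mu_0+\gamma P_\pi^\top d_\gamma .
\]
The performance of $\pi$ is $\rho_\gamma(\pi)\doteq d_\gamma^\top r$.
It is the normalized discounted return for $\gamma<1$ and the average reward for $\gamma=1$.
Data are drawn from an unknown distribution $d_\mu>0$ on $\Z$.
We write $D\doteq\operatorname{diag}(d_\mu)$ and
\[
\tau_*\doteq d_\gamma/d_\mu,\qquad h_*\doteq\sqrt{\tau_*},\qquad \ip fg\doteq f^\top Dg,\qquad \|f\|^2\doteq\ip ff .
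\]
Products, quotients and inequalities of functions are pointwise, and $|\cdot|$ is the Euclidean norm.
Note that $\|h_*\|=1$.
If $\|h\|=1$, then $\|h-h_*\|$ bounds the Hellinger distance between $Dh^2$ and $d_\gamma$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:value}
|\ip{h^2}{r}-\rho_\gamma(\pi)|\le2\max_z|r(z)|\,\|h-h_*\| .
\end{equation}

A \emph{sample} is a triple $\omega=(z,z',\iota)$.
Here $z\sim d_\mu$ and $\iota\sim\mathrm{Bernoulli}(\gamma)$ are independent.
If $\iota=1$, then $z'\sim P_\pi(z,\cdot)$ is the logged successor state with an action drawn from $\pi$.
If $\iota=0$, then $z'\sim\mu_0$ independently of $z$.
Samples are i.i.d., so we use the same access to data as \citet{gradientdice}.
In expressions involving a sample, we abbreviate
\[
h\doteq h(z),\qquad h'\doteq h(z'),\qquad \tilde h\doteq\iota\,h(z)+1-\iota
\]
for any function $h$.
The equation for $d_\gamma$ then reads
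\begin{equation}\label{eq:balance}
\E[\tilde h_*^2\,f']=\ip{h_*^2}{f}\qquad\text{for all }f:\Z\to\R .
\end{equation}

The feature matrix $X\in\R^{|\Z|\times K}$ has rows $x(z)^\top$.
We set $\Sigma\doteq X^\top DX$ and let $\lambda_{\min}$ be its smallest eigenvalue.
Two assumptions are in force throughout.

\begin{assumption}\label{as:features}
The columns of $X$ are linearly independent, and $Xw_+>0$ for some $w_+$.
\end{assumption}
\begin{assumption}\label{as:chain}
If $\gamma=1$, then $P_\pi$ is irreducible.
\end{assumption}
A constant feature supplies $w_+$. Features and weights may have either sign.

\section{Problems with GradientDICE}

\subsection{Use of a Fixed Critic}

GradientDICE sets $\tau=Xw$ and $f=X\kappa$, and for constants $\lambda>0$ and $\xi\ge0$ it solves
\begin{equation}\label{eq:gdice}
\min_w\max_{\kappa,\eta}\ \E[\tilde\tau f']-\ip\tau f-\tfrac12\|f\|^2+\lambda\big(\eta(\ip\tau1-1)-\tfrac12\eta^2\big)+\tfrac\xi2|w|^2 .
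\end{equation}
The balance equation is thus tested only against $K$ functions chosen in advance.
The consistency result of \citet{gradientdice} assumes that $X\Sigma^{-1}X^\top$ is positive definite, which forces $K=|\Z|$.
With fewer features, an error in $\tau$ can be invisible to all $K$ tests.

\subsection{A Hard Example for GradientDICE}

Let $\gamma\in(8/9,1]$.
We take one action and four states $(i,j)\in\{1,2\}\times\{-1,1\}$, with $\mu_0$ uniform.
The chain stays put with probability $1/2$.
Otherwise it switches $i$, and in that case it also flips $j$ with probability $p=(9-8/\gamma)/10$.
Then $d_\gamma$ is uniform.
Let $d_\mu(1,j)=1/10$ and $d_\mu(2,j)=4/10$, so that $\tau_*(1,j)=5/2$ and $\tau_*(2,j)=5/8$.
Define
\[
\Delta(1,j)=2j,\qquad\Delta(2,j)=j,\qquad X=[\,\tau_*+\Delta/2,\ \Delta,\ 1\,].
\]
The features span $\Delta$ and all functions of $i$, so they represent both $\tau_*$ and $h_*$ exactly.

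We claim that $\E[\iota\Delta f']=\ip\Delta f$ for every $f$ in the span.
For functions of $i$, both sides vanish by the symmetry $j\mapsto-j$.
For $f=\Delta$, the two sides are $\gamma(9/5-2p)$ and $8/5$, which are equal.
Also $\ip\Delta1=0$.
Apart from the ridge term, \eqref{eq:gdice} therefore sees only the part $w_1\tau_*+w_3$ of $Xw$.
After maximization it is a nonnegative quadratic in $(w_1,w_3)$.
It vanishes only at $(1,0)$, because functions of $i$ are tabular for the two-state chain of $i$.

For every $\xi>0$ the ridge term sets $w_2=0$.
As $\xi\to0$, the solution tends to $\tau_*+\Delta/2$, which is positive and normalized.
For the reward $r(i,j)=j$ it gives the estimate $3/5$, whereas $\rho_\gamma(\pi)=0$.

In short, \emph{GradientDICE can be wrong by a constant even with exact features and infinite data}.

\section{RootDICE}

We model $h_*$ by $h=Xw$, and compare it with a second model $c=X\kappa$ in the same features.
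For $h',c'>0$, let
\begin{equation}\label{eq:objective}
L_\omega(w,\kappa)\doteq\tilde h^2\,\frac{c'}{h'}-\tilde c^{\,2}\,\frac{h'}{c'}+(1-\iota)(h^2-c^2).
\end{equation}
The function $(a,b)\mapsto a^2/b$ is convex on $b>0$, and $\tilde h$ and $h'$ are affine in $w$.
Hence $L_\omega$ is convex in $w$.
Since $L_\omega(w,\kappa)=-L_\omega(\kappa,w)$, it is concave in $\kappa$.
The two players are interchangeable, so we can keep them equal.
At $\kappa=w$ we have $\nabla_wL_\omega=-\nabla_\kappa L_\omega=2F_\omega(w)$, where
\begin{equation}\label{eq:F}
F_\omega(w)=h\,x-\frac{\tilde h^2}{h'}\,x' .
\end{equation}
Thus $(w,w)$ is a saddle point of $\E L_\omega$ iff $\E F_\omega(w)=0$.
This is the balance equation for $h^2$, tested against the functions $x/h$, which move with the estimate.

The true ratio may have zeros, so we extend \eqref{eq:F} to the boundary:
\[
F_\omega(w)\doteq\{\,h\,x-m\,x'\ :\ m\ge0,\ h'\ge0,\ m\,h'=\tilde h^2\,\},\qquad h=Xw .
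\]
This set is the single vector \eqref{eq:F} when $h'>0$, and it is empty when $h'<0$.
We call $m$ the \emph{multiplier}.
By the AM--GM inequality, every multiplier satisfies
\begin{equation}\label{eq:tangent}
m\ge2\zeta\tilde h-\zeta^2h'\qquad\text{for all }\zeta\in\R .
\end{equation}

\begin{lemma}\label{lem:mono}
Let $h=Xw$ and $c=X\kappa$, and let $g\in F_\omega(w)$ and $\hat g\in F_\omega(\kappa)$ have multipliers $m$ and $\hat m$. Then
\begin{equation}\label{eq:mono}
(g-\hat g)^\top(w-\kappa)=(1-\iota)(h-c)^2+\big[\,mc'+\hat mh'-2\tilde h\tilde c\,\big],
\end{equation}
and the bracket is nonnegative. In particular, every $F_\omega$ is a monotone operator.
\end{lemma}
\begin{proof}
The left side equals $(h-c)^2-(m-\hat m)(h'-c')$.
Substitute $mh'=\tilde h^2$, $\hat mc'=\tilde c^{\,2}$ and $(\tilde h-\tilde c)^2=\iota(h-c)^2$.
Finally, $mc'+\hat mh'\ge2\sqrt{mh'\hat mc'}=2|\tilde h\tilde c|$.
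\end{proof}

When $h',c'>0$, the bracket is the square $(\tilde hc'-\tilde ch')^2/(h'c')$.
The usual TD operator is monotone only after averaging under a suitable distribution.
Lemma~\ref{lem:mono} holds before averaging, so the sampling distribution cannot affect it.

For $\gamma<1$, let $W\doteq\R^K$ and $\Pi\doteq I$.
For $\gamma=1$ the operator is positively homogeneous, so we have to fix a scale.
We choose any distribution $\nu$ on $\Z$, for instance a point mass, and set
\[
e\doteq X^\top\nu,\qquad W\doteq\{w:e^\top w=1\},\qquad\Pi\doteq I-ee^\top/|e|^2 .
\]
Starting from any $w_0\in W$, \emph{RootDICE} takes the implicit step
\begin{equation}\label{eq:update}
w_{t+1}=w_t-\alpha_t\Pi g_t,\qquad g_t\in F_{\omega_t}(w_{t+1}).
\end{equation}
Dropping the index $t$, the step is computed as follows:
\begin{align}
M&\gets I-\frac{\alpha\,\Pi x\,x^\top}{1+\alpha|\Pi x|^2},\qquad p\gets Mw,\qquad q\gets\alpha M\Pi x',\nonumber\\
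m&\gets\text{the largest root of}\quad m\,x'^\top(p+mq)=\iota\,\big(x^\top(p+mq)\big)^2+1-\iota,\label{eq:quad}\\
w^+&\gets p+mq.\nonumber
\end{align}
The matrices are never formed, so a step costs $O(K)$ operations and one square root.
The estimate of $\tau_*$ is $(Xw)^2$. When $\gamma=1$, it is divided by its mean $\|Xw\|^2$.

\begin{lemma}\label{lem:step}
For every $w\in W$, $\alpha>0$ and $\omega$, the vector $w^+$ is the unique solution of \eqref{eq:update}, and the map $w\mapsto w^+$ is nonexpansive.
\end{lemma}
\begin{proof}
As $M=(I+\alpha\Pi xx^\top)^{-1}$, the equation $w^+=w-\alpha\Pi(xx^\top w^+-mx')$ is equivalent to $w^+=p+mq$.
Equation \eqref{eq:quad} says that $mh'=\tilde h^2$ at $w^+$.
It remains to check that $m\ge0$ and $h'\ge0$.

We have $\Pi q=q$ and $q+\alpha\Pi xx^\top q=\alpha\Pi x'$, so $x'^\top q-(x^\top q)^2=|q|^2/\alpha$.
If $q\ne0$, the left side of \eqref{eq:quad} minus the right side is thus a quadratic with positive leading coefficient.
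It is nonpositive at $0$, so its largest root $m$ exists and is nonnegative.
If $m>0$, then $h'=\tilde h^2/m\ge0$.
If $m=0$, then $\iota=1$ and $x^\top p=0$, and $h'=x'^\top p$ is the slope of the quadratic at its largest root, which is nonnegative.

If $q=0$, then $\Pi x'=0$.
By Assumption~\ref{as:features}, $\gamma=1$ and $x'$ is a positive multiple of $e$.
So $x'^\top p>0$, and \eqref{eq:quad} is linear with a nonnegative root.

For two solutions started from $w_1,w_2\in W$, Lemma~\ref{lem:mono} gives $|w_1^+-w_2^+|^2\le(w_1-w_2)^\top(w_1^+-w_2^+)$.
This proves uniqueness and nonexpansiveness.
\end{proof}

\begin{remark}
\citet{gradientdice} point out that projecting onto $\{w:Xw\ge0\}$ takes one constraint per state.
RootDICE never does this.
It enforces $h'\ge0$ only at the sampled successor, and our analysis allows the iterates to be negative elsewhere.
\end{remark}

\subsection{Convergence Analysis}

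We call $w\in W$ a \emph{fixed point} if one can choose $g_\omega\in F_\omega(w)$, for every $\omega$ of positive probability, so that $\E g_\omega=0$.

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{as:features} and~\ref{as:chain}, for every $\gamma\in[0,1]$ there is exactly one fixed point $w_\infty$.
It satisfies $Xw_\infty>0$ wherever $\tau_*>0$, and $\|Xw_\infty\|=1$ if $\gamma<1$.
For deterministic step sizes $\alpha_t>0$ with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$,
\[
\lim_{t\to\infty}w_t=w_\infty\quad\text{almost surely}.
\]
\end{theorem}

The proof is in the appendix.
For $\gamma<1$, the first term of \eqref{eq:mono} makes the mean operator strongly monotone.
For $\gamma=1$, the bracket takes its place: it vanishes on all transitions only if $h/c$ is constant.
The first claim of the theorem is then a Perron--Frobenius theorem for the projected equation.
Every subspace that contains a positive function contains exactly one positive ray of solutions.

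\subsection{Consistency Analysis}

We now bound the error of $h_\infty\doteq Xw_\infty/\|Xw_\infty\|$ in terms of
\[
\varepsilon\doteq\min\{\|Xw-h_*\|:w\in\R^K,\ Xw\ge0\}.
\]
One of our two bounds needs further notation.
Let $\E_*[\,\cdot\,]\doteq\E[\tau_*(z)\,\cdot\,]$.
Under $\E_*$, both $z$ and $z'$ have law $d_\gamma$.
The \emph{spectral gap} $\beta$ is the largest constant such that $\E_*(u-u')^2\ge2\beta\Var_{d_\gamma}(u)$ for all $u$.
For $\gamma=1$ it is positive by irreducibility.
For $\gamma<1$ we have $\beta\ge1-\sqrt\gamma$, since a centered $u$ satisfies $\E_*[uu']=\E_*[\iota uu']\le\sqrt\gamma\,\E_*u^2$.
When $\tau_*>0$, we also set
\[
\Lambda\doteq\max_z\frac{x(z)^\top\Sigma^{-1}x(z)}{\tau_*(z)},\qquad\text{so that}\qquad|x(z)^\top w|\le\sqrt\Lambda\,\|Xw\|\,h_*(z).
\]

\begin{theorem}\label{thm:approx}
\textup{(a)} If $\gamma<1$, then $\displaystyle\|h_\infty-h_*\|\le\frac{2\varepsilon}{1-\sqrt\gamma}$.

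\textup{(b)} If $\gamma\le1$ and $\tau_*>0$, which always holds for $\gamma=1$, then $\|h_\infty-h_*\|\le3\sqrt{\Lambda/\beta}\;\varepsilon$.
\end{theorem}

\begin{proof}
Write $h=h_\infty$, and let $c\ge0$ in the span attain $\varepsilon$.
The fixed point equation, rescaled if $\gamma=1$, gives multipliers $m$ for $h$ with
\begin{equation}\label{eq:tested}
\E[mc']=\ip hc .
\end{equation}

(a) Define $\bar m,k\ge0$ on $\Z$ by
\[
d_\mu(y)\bar m(y)=\E[m\ind{z'=y}],\qquad d_\mu(y)k(y)^2=\E[\tilde h^2\ind{z'=y}].
\]
Thus $k^2$ is the exact one-step backup of $h^2$.
We have $\bar mh=k^2$ and $\|k\|=1$.

Let $\Z'$ be the set of pairs that occur as $z'$.
On $\Z'$ we have $h\ge0$, and so $\bar m-h\ge2(k-h)$.
Off $\Z'$ we have $\bar m=k=h_*=0$.
Let $\bar c$ equal $c$ on $\Z'$ and $c/2$ off $\Z'$.
Then $\|\bar c-h_*\|\le\varepsilon$, and \eqref{eq:tested} gives
\begin{equation}\label{eq:proj}
0=\ip{\bar m-h}{c}\ge2\ip{k-h}{\bar c}.
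\end{equation}
Next, \eqref{eq:balance} and Cauchy--Schwarz give $d_\mu(y)k(y)h_*(y)\ge\E[\tilde h\tilde h_*\ind{z'=y}]$.
Summing over $y$ yields $\ip k{h_*}\ge\gamma\ip h{h_*}+1-\gamma$.
Put $A=\|h-h_*\|$ and $B=\|k-h_*\|$.
As $h$, $k$ and $h_*$ are unit vectors, this says that $B\le\sqrt\gamma A$.
By \eqref{eq:proj},
\[
A^2-B^2=2\ip{k-h}{h_*}\le2\ip{k-h}{h_*-\bar c}\le2(A+B)\varepsilon .
\]
Hence $(1-\sqrt\gamma)A\le A-B\le2\varepsilon$.

(b) Now $h>0$ and $m=\tilde h^2/h'$.
In \eqref{eq:tested} we may replace $\tilde h^2$ by $h^2$, because $\|h\|=1$ and $z,z'$ are independent given $\iota=0$.
Let $u=h/h_*\in(0,\sqrt\Lambda]$, $v=c/h_*\ge0$ and $\delta=u-u'$.
Since $\ip hc=\E_*[u'v']$, we obtain
\[
0=\E_*\Big[v'\,\frac{u^2-u'^2}{u'}\Big]=\E_*\Big[v'\Big(2\delta+\frac{\delta^2}{u'}\Big)\Big]\ge\E_*\Big[v'\Big(2\delta+\frac{\delta^2}{\sqrt\Lambda}\Big)\Big].
\]
We have $\E_*\delta=0$, $|\delta|\le\sqrt\Lambda$ and $\E_*(v'-1)^2=\varepsilon^2$.
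Writing $v'=1+(v'-1)$ therefore gives $0\ge\E_*\delta^2/\sqrt\Lambda-3\varepsilon(\E_*\delta^2)^{1/2}$, so $\E_*\delta^2\le9\Lambda\varepsilon^2$.
Finally, $\E_*u^2=1$ and $0\le\E_*u\le1$ imply
\[
\|h-h_*\|^2=2(1-\E_*u)\le2\Var_{d_\gamma}(u)\le\E_*\delta^2/\beta.\qedhere
\]
\end{proof}

If $h_*$ lies in the span, then $\varepsilon=0$ and RootDICE is consistent under both criteria.
This covers the hard example above.
If it does not, \eqref{eq:value} turns Theorem~\ref{thm:approx} into a bound on the evaluation error for all bounded rewards at once.
Part (a) involves no coverage coefficient, no lower bound on $\tau_*$, and no dimension or eigenvalue of the features.

\begin{remark}\label{rem:lower}
For bounded $\Lambda$, part (b) gives a factor of order $(1-\gamma)^{-1/2}$.
No method that sees only features can improve this order.
Let $p=1-\gamma$ be small, and take three states with $x(1)=x(2)=(1,0)^\top$, $x(3)=(0,1)^\top$ and $d_\mu=\mu_0=(\frac{1-p}2,\frac p2,\frac12)$.
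The moves $1\to2$, $2\to3$ and $3\to1$ have probabilities $\theta$, $1$ and $p$, and otherwise the chain stays put.
The law of $(x,x',\iota)$ does not depend on $\theta$.
For $\theta=p/(1-p)$ we have $\tau_*=1$ and $\varepsilon=0$, so a method with a finite factor must return $1$.
For $\theta=2p$ we have $\tau_*\to(\frac34,\frac32,\frac54)$ as $p\to0$.
The same answer then has constant error, while $\Lambda=O(1)$ and $\varepsilon=O(\sqrt p)$.
We do not claim that the order in part (a) is optimal.
\end{remark}

\subsection{Finite Sample Analysis}

We analyze the same algorithm with a constant step size $\alpha$, without adding a projection onto a bounded set.
Scale the features so that $|x(z)|\le1$.
Let $C\doteq\max_z\tau_*(z)\ge1$ and $\bar w_n\doteq\frac1n\sum_{t=0}^{n-1}w_t$.

\begin{theorem}\label{thm:finite}
Let $\gamma<1$, $H\doteq1/(1-\gamma)$ and $\alpha\le1/8$.
For every $w_\circ$ with $Xw_\circ\ge0$ and $\varepsilon_\circ\doteq\|Xw_\circ-h_*\|\le1$,
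\[
\E\|X\bar w_n-h_*\|^2\le65H^2\varepsilon_\circ^2+144HC\alpha+\frac{2H|w_0-w_\circ|^2}{\alpha n}.
\]
If moreover $n\ge3$ and $\alpha=4H\log n/(\lambda_{\min}n)$, the average $\hat w_n$ of $w_n,\dots,w_{2n-1}$ satisfies
\[
\E\|X\hat w_n-h_*\|^2\le132H^2\varepsilon_\circ^2+\frac{1152H^2C\log n}{\lambda_{\min}n}+\frac{|w_0-w_\circ|^2}{n}.
\]
\end{theorem}

With $\alpha$ of order $n^{-1/2}$, the first bound has a statistical term of order $n^{-1/2}$ in which $K$, $|\Z|$ and $\lambda_{\min}$ do not appear.
Although \eqref{eq:F} divides by the prediction, neither bound needs the ratio to stay away from zero.
For the average reward criterion, we give an explicit rate only in the realizable case.

\begin{proposition}\label{prop:avg}
Let $\gamma=1$ and let $h_*$ lie in the span of the features.
For every $\alpha>0$, with angles measured by $\ip\cdot\cdot$,
\[
\E\sin^2\angle(X\bar w_n,h_*)\le\frac{\Lambda C}{2\beta}\Big(\frac{|w_0-w_\infty|^2}{\alpha n}+49\alpha\Big).
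\]
\end{proposition}
Both proofs are in the appendix.

\section{Necessity of the Square}

We now ask whether another link or a larger critic could achieve the same.
We take $\gamma=1$, which any method for both criteria must handle.

A \emph{link} is a smooth bijection $\sigma:\I\to(0,\infty)$ with positive derivative, where $\I=(a_0,\infty)$ and $a_0\ge-\infty$.
Examples are $\exp$, softplus, and all positive powers on $(0,\infty)$, including the identity.
The model is $\tau_w(x)\doteq\sigma(w^\top x)$.

An \emph{instance with parameter $w_*$} consists of a finite spanning set $\Z\subset\R^K$ of feature vectors, a transition matrix on $\Z$ with positive entries, and a distribution $d_\mu>0$, such that $\tau_*=\tau_{w_*}$ on $\Z$.

A \emph{rule} may keep any finite number of auxiliary variables $y\in\R^N$, such as critic weights and Lagrange multipliers.
It is a smooth update direction $R(w,y;x,x')\in\R^{K+N}$, defined on an open set that contains every $(w,0;x,x')$ with $w^\top x,w^\top x'\in\I$.
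Its dependence on $x$ and $x'$ is otherwise arbitrary.
We consider three properties.
\begin{itemize}
\item[(M)] \emph{Monotonicity.} The symmetric part of the Jacobian of $R$ in $(w,y)$ is positive semidefinite.
\item[(E)] \emph{Exactness.} On every instance, $\E R(w_*,0;x,x')=0$.
\item[(I)] \emph{Identification.} On every instance, if $\tau_w$ is defined on $\Z$ and $\E R(w,0;x,x')=0$, then $\tau_w$ is proportional to $\tau_*$ on $\Z$.
\end{itemize}
Descent-ascent on any smooth objective that is convex-concave on each transition satisfies (M).
Properties (E) and (I) express consistency under realizability alone.
The choice $y=0$ is a normalization.
If the optimal auxiliary value is a fixed affine function of $w_*$, as in \eqref{eq:objective}, an affine change of variables moves it to zero.
Multiplying $R$ by the transpose of the linear part of that change preserves (M) and the zeros.

GradientDICE without the ridge term satisfies (M) and (E), for any finite set of smooth critic features.
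GenDICE with the $\chi^2$-divergence and a linear critic satisfies (E).

\begin{theorem}\label{thm:rigid}
Let $K\ge3$.
A rule satisfying \textup{(M)}, \textup{(E)} and \textup{(I)} exists iff $a_0$ is finite and $\sigma(a)$ is a constant multiple of $(a-a_0)^2$.
For every such rule, the $w$-component of $R(w,0;x,x')$ is a positive constant times
\[
h\,x-\frac{h^2}{h'}\,x',\qquad h=w^\top x-a_0,\quad h'=w^\top x'-a_0 .
\]
\end{theorem}

The proof is in the appendix.
Exactness forces the update to be the ratio times a difference of test functions, plus a normalization term.
Monotonicity then forces the test function of the $w$-component to be a constant multiple of $\nabla_w\log\tau_w$.
If this constant is nonzero, $\sqrt\sigma$ must be affine.
If it is zero, as in GradientDICE, we construct an instance with a spurious solution.

\begin{remark}
Theorem~\ref{thm:rigid} concerns rules that work for all feature vectors.
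It does not exclude nonmonotone updates, infinite-dimensional critics, or critics whose optimum depends on the MDP in other ways, such as a value function that is separately assumed to be realizable.
\end{remark}

\section{Related Work}

The closest work is FORE \citep{fore}, which shows that the ratio can be learned without a complete or realizable critic.
Its population bound is $C_{\rm app}\varepsilon_{\rm KL}/(1-\gamma)$ in KL divergence, where $\varepsilon_{\rm KL}$ is the KL approximation error.
The constant $C_{\rm app}$ depends on a uniform bound on the log-ratio class, and $\tau_*$ must be positive.
On the Hellinger scale, this has the same order in $\gamma$ as Theorem~\ref{thm:approx}(b).
Our proof of Theorem~\ref{thm:approx}(a) shares their idea of pairing the contraction of the backup with a compatible projection.
Beyond that bound, we obtain a factor that depends on $\gamma$ alone, convergence to a unique limit under misspecification, and a single convex-concave problem with an $O(K)$ update.
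The model classes differ: for fixed features, the linear, log-linear and squared-linear models are in general incomparable.

Minimax weight learning \citep{uehara2020} controls the evaluation error through a critic class that represents the value function.
\citet{hallak2017}, \citet{gelada2019} and \citet{wen2020} iterate the balance equation with least-squares updates.
Emphatic TD \citep{sutton2016} has an approximation bound in the emphatic norm \citep{hallak2016}, but it needs trajectories from a known behavior policy.

Several of our tools are classical.
The bracket in \eqref{eq:mono} is a discrete Picone-type identity \citep[see][]{brasco2014}.
Square roots of densities underlie the projection filter of \citet{brigo1998}.
Skew-symmetric comparisons of root likelihood ratios, and the Hellinger oracle inequalities they yield, appear for i.i.d.\ data in $\rho$-estimation \citep{baraud2017}.
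The step \eqref{eq:update} is a stochastic proximal point iteration \citep{bianchi2016}, and implicit updates were applied to TD by \citet{tamar2014}.

\section{Conclusion}

We showed that a linear model of the square root of the density ratio makes every off-policy update monotone.
The resulting algorithm converges for arbitrary features, and its error is proportional to the best error available.
Within a broad class of updates, no other link allows both monotonicity and consistency.
Our results are theoretical.
An empirical comparison, an explicit rate for the misspecified average reward setting, and an extension to control remain open.

\appendix
\section{Proofs}

The next lemma lets us analyze the implicit step through a convex lower bound, so that the singularity of $F_\omega$ never enters.

\begin{lemma}\label{lem:descent}
Let $w_\circ\in W$, and let $G:\R^K\to\R$ be convex with $g^\top(w-w_\circ)\ge G(w)$ for all $w$ and all $g\in F_\omega(w)$.
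Then, for $w\in W$ and any subgradient $\nabla G(w)$,
\[
|w^+-w_\circ|^2\le|w-w_\circ|^2-2\alpha G(w)+\alpha^2|\nabla G(w)|^2 .
\]
\end{lemma}
\begin{proof}
Write $w^+=w-\alpha\Pi g$ with $g\in F_\omega(w^+)$.
Since $\Pi(w^+-w_\circ)=w^+-w_\circ$,
\[
|w^+-w_\circ|^2=|w-w_\circ|^2-|w^+-w|^2-2\alpha g^\top(w^+-w_\circ).
\]
Now use $g^\top(w^+-w_\circ)\ge G(w^+)\ge G(w)+\nabla G(w)^\top(w^+-w)$ and maximize over $w^+-w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

We use three standard facts about monotone operators on $\R^K$ \citep{bauschke2017}.
A monotone $F$ is maximal iff $I+F$ is onto (Minty's theorem).
A finite positive combination of maximal monotone operators whose domains share an interior point is maximal (Rockafellar's theorem).
A maximal monotone operator that is strongly monotone has a zero.

\paragraph{Existence for $\gamma<1$.}
Each $F_\omega$ is maximal by Lemmas~\ref{lem:mono} and~\ref{lem:step}, and $w_+$ is interior to its domain.
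So $\sum_\omega\Pr(\omega)F_\omega$, summed over samples of positive probability, is maximal.
By \eqref{eq:mono} it is strongly monotone with modulus $(1-\gamma)\lambda_{\min}$.
Hence it has a zero $w$.

Let $h=Xw$.
Then $0=\E[g_\omega^\top w]=\E[h^2-\tilde h^2]=(1-\gamma)(\|h\|^2-1)$, so $\|h\|=1$.
The relation $mh'=\tilde h^2$ shows that $h'>0$ whenever $\tilde h\ne0$.
Thus $h>0$ on the support of $\mu_0$, and positivity propagates along sampled transitions to every pair with $\tau_*>0$.

\paragraph{Existence for $\gamma=1$.}
Take $\gamma_j\uparrow1$, with fixed points $h_j$ and multipliers $m_j$.
Let $c=Xw_+>0$.
For discount $\gamma_j$ we have $\E[m_jc']=\ip{h_j}c\le\|c\|$, so $m_j(\omega)$ is bounded in $j$ for each $\omega$ with $\iota=1$.
Along a subsequence these multipliers converge, and $h_j\to h=Xw$ with $\|h\|=1$.
In the limit, $h'\ge0$ and $mh'=h^2$ on every transition.
Since $h\ne0$, irreducibility gives $h>0$.
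The multipliers $1/h_j'$ of samples with $\iota=0$ are therefore bounded, and their total probability tends to zero.
Hence $\E F_\omega(w)=0$ at $\gamma=1$.
As $e^\top w=\nu^\top h>0$, we can rescale $w$ into $W$.

\paragraph{A convex lower bound.}
Fix a fixed point $w_\infty$ with selection $\hat g_\omega$, and let $\hat h=Xw_\infty$.
For $h=Xw$, define
\[
\Psi_\omega(w)\doteq\begin{cases}(1-\iota)(h-\hat h)^2,&\gamma<1,\\[2pt]
\hat h^2\,\psi\big(h/\hat h,\ h'/\hat h'\big),&\gamma=1,\end{cases}
\qquad
\psi(u,u')\doteq\max_{|\theta|\le1}\big[2\theta(u-u')-\theta^2u'\big].
\]
The function $\psi$ is convex, Lipschitz, positively homogeneous and nonnegative.
It is positive whenever $u\ne u'$.
We claim that every $g\in F_\omega(w)$ satisfies
\begin{equation}\label{eq:Gconv}
g^\top(w-w_\infty)\ge G_\omega(w)\doteq\hat g_\omega^\top(w-w_\infty)+\Psi_\omega(w).
\end{equation}
For $\gamma<1$ this is immediate from \eqref{eq:mono}.
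For $\gamma=1$, let $u=h/\hat h$ and apply \eqref{eq:tangent} with $\zeta=(1+\theta)\hat h/\hat h'$.
The bracket in \eqref{eq:mono} is then at least
\[
\hat h^2\big[2(1+\theta)u-(1+\theta)^2u'+u'-2u\big]=\hat h^2\big[2\theta(u-u')-\theta^2u'\big],
\]
which proves the claim.

The mean $\Psi\doteq\E\Psi_\omega=\E G_\omega$ is continuous and nonnegative, and on $W$ it vanishes only at $w_\infty$.
For $\gamma<1$ this is clear.
For $\gamma=1$, $\Psi(w)=0$ gives $u=u'$ on all transitions, so $u$ is constant by irreducibility.
The constraint $e^\top w=1$ then forces $u=1$.

\paragraph{Uniqueness and convergence.}
At any fixed point $w$, the mean of \eqref{eq:Gconv} gives $0\ge\Psi(w)$, so $w=w_\infty$.

Let $V_t=|w_t-w_\infty|^2$.
The subgradients of $G_\omega$ grow at most linearly, so Lemma~\ref{lem:descent} gives a constant $B$ such that
\[
\E[V_{t+1}\mid\omega_0,\dots,\omega_{t-1}]\le(1+B\alpha_t^2)V_t-2\alpha_t\Psi(w_t)+B\alpha_t^2 .
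\]
For such a recursion, with nonnegative terms and $\sum_t\alpha_t^2<\infty$, the theorem of \citet{robbins1971} states that almost surely $V_t$ converges and $\sum_t\alpha_t\Psi(w_t)<\infty$.
Since $\sum_t\alpha_t=\infty$, we get $\liminf_t\Psi(w_t)=0$.
The iterates are bounded, so a subsequence tends to $w_\infty$.
Hence $V_t\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $c=Xw_\circ$ and $\bar c=\min(c,2h_*)$, so that $\|\bar c-h_*\|\le\varepsilon_\circ$.
Let $v=\bar c/h_*\in[0,2]$ and $\zeta=\tilde h_*/h_*'$, where a quotient with zero denominator is set to zero.
For $h=Xw$ and $g\in F_\omega(w)$,
\[
g^\top(w-w_\circ)=(1-\iota)(h^2-1)-hc+mc' .
\]
Using $mc'\ge m\bar c'$ and \eqref{eq:tangent}, this is at least
\[
G_\omega(w)\doteq(1-\iota)(h^2-1)-hc+v'\big(2\tilde h_*\tilde h-\zeta\tilde h_*h'\big),
\]
which is convex in $w$.

\paragraph{The mean of $G_\omega$.}
Put $\Delta=h-h_*$, so that $\tilde h=\tilde h_*+\iota\Delta$.
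By \eqref{eq:balance},
\[
\E[v'\zeta\tilde h_*h']=\ip{\bar c}h,\qquad\E[v'\tilde h_*^2]=\ip{\bar c}{h_*},\qquad\E[(v'-1)^2\tilde h_*^2]=\|\bar c-h_*\|^2 .
\]
The first two identities give
\[
\E G_\omega(w)=\frac{\|\Delta\|^2}H-\ip{h_*}{c-\bar c}+\ip\Delta{2h_*-c-\bar c}+2\E\big[\iota(v'-1)\tilde h_*\Delta\big].
\]
By Cauchy--Schwarz and the third identity, each of the last two terms is at least $-2\varepsilon_\circ\|\Delta\|$.
Pointwise, $h_*(c-\bar c)=h_*(c-2h_*)_+\le(c-h_*)^2/4$.
Therefore
\begin{equation}\label{eq:meanG}
\E G_\omega(w)\ge\|\Delta\|^2/H-4\varepsilon_\circ\|\Delta\|-\varepsilon_\circ^2/4 .
\end{equation}

\paragraph{The gradient of $G_\omega$.}
We have $\nabla G_\omega(w)=2(1-\iota)\Delta\,x+\ell_\omega$, where
\[
\ell_\omega=\big[2(1-\iota+\iota v')h_*-c\big]x-v'\zeta\tilde h_*\,x' .
\]
The bracket is at most $3h_*+|c-h_*|$ in absolute value, so its root mean square is at most $4$.
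Equation \eqref{eq:balance} with $f=\ind{h_*>0}/h_*^2$ gives $\E\zeta^2\le1$.
Since $\tilde h_*^2\le C$,
\begin{equation}\label{eq:second}
\E[\zeta^2\tilde h_*^2]\le C .
\end{equation}
Hence $\E|\ell_\omega|^2\le(4+2\sqrt C)^2\le36C$, and $\E|\nabla G_\omega(w)|^2\le8\|\Delta\|^2/H+72C$.

\paragraph{The recursion.}
Let $V_t=\E|w_t-w_\circ|^2$ and $\Delta_t=Xw_t-h_*$.
We combine Lemma~\ref{lem:descent} with \eqref{eq:meanG}, the gradient bound, $\alpha\le1/8$, and $8\varepsilon_\circ\|\Delta\|\le\|\Delta\|^2/(2H)+32H\varepsilon_\circ^2$.
This yields
\begin{equation}\label{eq:rec}
V_{t+1}\le V_t-\frac\alpha{2H}\Big(\E\|\Delta_t\|^2-65H^2\varepsilon_\circ^2-144HC\alpha\Big).
\end{equation}
Summing over $t<n$ and applying Jensen's inequality proves the first bound.

For the second, put $B=66H^2\varepsilon_\circ^2+144HC\alpha$.
Since $\|\Delta_t\|^2\ge\frac12\lambda_{\min}|w_t-w_\circ|^2-\varepsilon_\circ^2$, \eqref{eq:rec} gives
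\[
V_{t+1}\le\Big(1-\frac{\alpha\lambda_{\min}}{4H}\Big)V_t+\frac{\alpha B}{2H},\qquad\text{and so}\qquad V_n\le\frac{V_0}n+\frac{2B}{\lambda_{\min}} .
\]
Summing \eqref{eq:rec} over $n\le t<2n$ and using $\lambda_{\min}\le1$, we conclude that
\[
\E\|X\hat w_n-h_*\|^2\le B+\frac{\lambda_{\min}V_n}{2\log n}\le2B+\frac{V_0}n .
\]
Substituting $\alpha$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:avg}}

By Theorem~\ref{thm:approx}(b), $\hat h=Xw_\infty=sh_*$, where $1/s=\nu^\top h_*\le\sqrt C$.
The function $G_\omega$ in \eqref{eq:Gconv} has a subgradient of the form $(1+2\theta)\hat hx-(1+\theta)^2(\hat h^2/\hat h')x'$ with $|\theta|\le1$.
By \eqref{eq:second}, its mean square is at most $s^2(3+4\sqrt C)^2\le49s^2C$.
Lemma~\ref{lem:descent} and the convexity of $\Psi$ give
\[
2\,\E\Psi(\bar w_n)\le\frac{|w_0-w_\infty|^2}{\alpha n}+49s^2C\alpha .
\]
Now let $w\in W$, $h=Xw$, $u=h/h_*$ and $U=\sqrt\Lambda\|h\|$.
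Then $|u|\le U$, and $1=\nu^\top h\le U/s$.
Choosing $\theta=(u-u')/(2U)$ shows that $\psi(u,u')\ge(u-u')^2/(2U)$.
Also $\Var_{d_\gamma}(u)=\|h\|^2\sin^2\angle(h,h_*)$.
By homogeneity of $\psi$,
\[
\Psi(w)=s\,\E_*\psi(u,u')\ge\frac{s\beta\|h\|^2}{U}\sin^2\angle(h,h_*)=\frac{s\beta U}{\Lambda}\sin^2\angle(h,h_*)\ge\frac{s^2\beta}\Lambda\sin^2\angle(h,h_*).
\]
Combining the two displays with $s^{-2}\le C$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

\paragraph{Sufficiency.}
Take $N=0$ and the displayed rule.
The computation in Lemma~\ref{lem:mono} is unaffected by the shift $a_0$, and it gives (M).
Equation \eqref{eq:balance} gives (E).
If $w$ and $w_*$ are both zeros of the mean rule, the bracket in \eqref{eq:mono} vanishes on all transitions, which gives (I).

\medskip
For necessity, let $R$ satisfy (M), (E) and (I).
Subscripts $1$ and $2$ on vectors in $\R^{K+N}$ denote their $w$- and $y$-components.
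We write $\partial_v$ for the derivative in $w$ along $v$, dots for derivatives of functions of one variable, and $U_w\doteq\{x:w^\top x\in\I\}$.

\paragraph{Step 1: the form of an exact rule.}
Fix $w\ne0$.
Let $\Z\subset U_w$ be a finite spanning set on which $\tau_w$ takes values both above and below $1$.
Call a real matrix $Q$ on $\Z\times\Z$ \emph{balanced} if each row sum equals the corresponding column sum, and define
\[
\mathcal N(Q)=\sum_{x,x'}Q(x,x')\Big(\frac1{\tau_w(x)}-1\Big),\qquad
\mathcal L(Q)=\sum_{x,x'}Q(x,x')\,\frac{R(w,0;x,x')}{\tau_w(x)} .
\]
A balanced $Q>0$ of total mass one with $\mathcal N(Q)=0$ defines an instance with parameter $w$.
Its stationary distribution $d$ is the marginal of $Q$, its transition matrix is $Q(x,x')/d(x)$, and $d_\mu=d/\tau_w$.
On this instance (E) reads $\mathcal L(Q)=0$.

Such matrices exist, as one sees by adjusting the diagonal of the all-ones matrix and normalizing.
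Their positive multiples form a nonempty open subset of the linear space of balanced matrices with $\mathcal N=0$.
So $\mathcal L$ vanishes on that space, and $\mathcal L=n\,\mathcal N$ on all balanced matrices for some vector $n$.
Self-loops give $R(w,0;x,x)=n\,(1-\tau_w(x))$.
Any two sets $\Z$ lie in a common one, so $n=n(w)$ does not depend on $\Z$, and it is smooth.
Define
\[
k(w;x,x')\doteq\frac{R(w,0;x,x')-R(w,0;x,x)}{\tau_w(x)},
\]
so that
\begin{equation}\label{eq:form}
R(w,0;x,x')=\tau_w(x)\,k(w;x,x')+n(w)\,(1-\tau_w(x)).
\end{equation}
Indicators of cycles are balanced, so $k$ sums to zero around every cycle:
\begin{equation}\label{eq:cocycle}
k(x,x')=-k(x',x),\qquad k(x,x'')=k(x,x')+k(x',x'').
\end{equation}

\paragraph{Step 2: $n_1=0$.}
Let $v$ not be parallel to $w$, and write $a=w^\top x$.
At $x'=x$, (M) gives
\[
(v^\top\partial_vn_1)(1-\sigma(a))-(v^\top n_1)\,\dot\sigma(a)\,v^\top x\ge0 .
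\]
With $a$ fixed, $v^\top x$ can be any real number.
So $v^\top n_1=0$ for all such $v$, and $n_1=0$.

\paragraph{Step 3: the test function is the score.}
Let $S(x)=\nabla_w\log\tau_w(x)=x\,\dot\sigma(a)/\sigma(a)$.
By \eqref{eq:form} and (M), for all $v$,
\begin{equation}\label{eq:J}
J(x,x')\doteq v^\top\partial_vk_1(x,x')+\big(v^\top k_1(x,x')\big)\big(v^\top S(x)\big)\ge0 .
\end{equation}
Adding $J(x',x)$ gives $\big(v^\top k_1(x,x')\big)\,v^\top\big(S(x)-S(x')\big)\ge0$ for all $v$.
So whenever $S(x)\ne S(x')$, we have $k_1(x,x')=b(x,x')\big(S(x)-S(x')\big)$ with $b(x,x')\ge0$.

By \eqref{eq:cocycle}, the three coefficients $b$ agree on any triple whose scores are not collinear.
The image of $S$ contains an affine hyperplane, so it is not covered by finitely many lines.
Given two pairs, we can thus choose a fifth point whose score lies on no line through two distinct scores of their points.
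Triples containing this point show that the two pairs have the same coefficient.
Hence $b=b(w)$.
If $S(x)=S(x')$, passing through a third point gives $k_1(x,x')=0$.
In all cases
\[
k_1(w;x,x')=b(w)\big(S(x)-S(x')\big),
\]
and $b$ is smooth on $w\ne0$.

\paragraph{Step 4: the square.}
Let $l=v^\top S$.
The function $x'\mapsto J(x,x')$ in \eqref{eq:J} is nonnegative and vanishes at $x'=x$, so its gradient vanishes there.
That gradient is $-\nabla_x\big[\partial_v(bl)+bl^2/2\big]$.
Hence $\partial_v(bl)+bl^2/2$ is constant in $x$ on the convex set $U_w$.
With $\varphi=\sqrt\sigma$ we have $l=2(v^\top x)\dot\varphi(a)/\varphi(a)$, and this constant equals
\[
\frac2{\varphi(a)}\Big[b\,\ddot\varphi(a)\,(v^\top x)^2+(\partial_vb)\,\dot\varphi(a)\,v^\top x\Big].
\]
Take $v$ not parallel to $w$, and vary $v^\top x$ with $a$ fixed.
We get $b\,\ddot\varphi(a)=0$ for all $a\in\I$, and $\partial_vb=0$.
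So $b$ is a constant.

If $b>0$, then $\varphi$ is an affine bijection from $\I$ onto $(0,\infty)$.
Thus $a_0$ is finite, $\sigma$ is a multiple of $(a-a_0)^2$, and $S(x)=2x/h$.
Equation \eqref{eq:form} then gives the stated update.
It remains to show that $b=0$ contradicts (I).

\paragraph{Step 5: if $b=0$, the rule is affine in $w$.}
Now $R_1(w,0;x,x')=0$ identically, by continuity also at $w=0$ if that point is in the domain.
The symmetric part of the Jacobian is positive semidefinite and its $ww$-block vanishes at $y=0$, so its $wy$-block vanishes there too.
That is, $\partial_{y_j}R_1=-\nabla_wR_{2,j}$ at $y=0$.
Moreover, $v^\top\partial_vR_1(w,y)$ is nonnegative and vanishes at $y=0$, so its $y_j$-derivative vanishes there.
Together these give $\partial_v^2R_{2,j}(w,0)=0$.

So $R(w,0;x,x')$ is affine in $w$ on the convex set $\{w:w^\top x,w^\top x'\in\I\}$.
By the definition of $k$ and its antisymmetry, both $\tau_w(x)k(w;x,x')$ and $\tau_w(x')k(w;x,x')$ are affine in $w$.

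\paragraph{Step 6: no critic is aligned with the error.}
Fix linearly independent $w_*$ and $w_\dagger$.
Let $U=U_{w_*}\cap U_{w_\dagger}$, $u=\tau_{w_\dagger}/\tau_{w_*}$, and
\[
V(x,x')\doteq\big(u(x)-u(x')\big)\,k(w_\dagger;x,x'),\qquad x,x'\in U .
\]
We claim that, for any vector $\theta$, $\theta^\top V\ge0$ on $U\times U$ implies $\theta^\top V=0$ on $U\times U$.
Let $\chi=\theta^\top k$, and suppose that $\chi(w_\dagger;x,x')\ne0$ for some $x,x'\in U$.
By continuity we may take $x$ and $x'$ linearly independent.

The affine functions $A(w)=\tau_w(x)\chi(w;x,x')$ and $B(w)=\tau_w(x')\chi(w;x,x')$ satisfy
\begin{equation}\label{eq:AB}
\tau_w(x)B(w)=\tau_w(x')A(w).
\end{equation}
Move $w$ from $w_\dagger$ along a line on which $w^\top x'$ is fixed and $a=w^\top x$ ranges over $\I$.
There $B$ is a nonzero affine function of $a$, and $\sigma(a)B$ is affine.
Since $\sigma(a)\to\infty$ as $a\to\infty$, $B$ is constant on this line.
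Therefore $a_0$ is finite and $\sigma$ is a multiple of $a-a_0$.

For every independent pair $x,x'$, \eqref{eq:AB} is now an identity of polynomials in $w$, in which $\tau_w(x)$ and $\tau_w(x')$ are coprime and of degree one.
So $A$ is a constant multiple of $\tau_w(x)$, which means that $\chi$ does not depend on $w$.
By continuity the same holds for dependent pairs.

Next, $\chi(x,x')=0$ whenever $x,x'\in U$ and $u(x)=u(x')$.
Indeed $\nabla u\ne0$, so small perturbations of $x$ give $u(x)-u(x')$ either sign, and $\theta^\top V\ge0$ forces both $\chi\ge0$ and $\chi\le0$ in the limit.

As $K\ge3$, there is $x_\circ\ne0$ with $w_*^\top x_\circ=w_\dagger^\top x_\circ=a_0$.
Choose $w_\circ$ with $w_\circ^\top x_\circ>a_0$.
For $x\in U$ and $\epsilon>0$, the point $x_\epsilon=x_\circ+\epsilon(x-x_\circ)$ lies in $U$ and has $u(x_\epsilon)=u(x)$.
By \eqref{eq:cocycle}, for all $x,x'\in U$ and as $\epsilon\to0$,
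\[
\chi(w_\dagger;x,x')=\chi(w_\dagger;x_\epsilon,x_\epsilon')=\chi(w_\circ;x_\epsilon,x_\epsilon')\longrightarrow\chi(w_\circ;x_\circ,x_\circ)=0 .
\]
This contradiction proves the claim.

\paragraph{Step 7: a spurious solution.}
By Step 6 and the supporting hyperplane theorem, the convex cone generated by the vectors $V(x,x')$ is a linear subspace.
Choose a finite spanning set $\Z\subset U$ whose pairs generate this cone.
Enlarge it so that the vectors $\big(1/\tau_{w_*}(x)-1,\ u(x)-1\big)$, $x\in\Z$, generate $\R^2$ as a cone.
This is possible because $(\tau_{w_*},\tau_{w_\dagger})$ maps $U$ onto $(0,\infty)^2$.

The function $V$ is symmetric and vanishes on the diagonal.
Starting from the all-ones matrix, we can thus increase off-diagonal entries symmetrically until $\sum_{x,x'}Q(x,x')V(x,x')=0$.
We can then increase diagonal entries until
\[
\sum_{x,x'}Q(x,x')\Big(\frac1{\tau_{w_*}(x)}-1\Big)=\sum_{x,x'}Q(x,x')\big(u(x)-1\big)=0 .
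\]
After normalization, $Q$ defines an instance with parameter $w_*$, as in Step 1.
On this instance, \eqref{eq:form} and the symmetry of $Q$ give
\begin{align*}
\E R(w_\dagger,0;x,x')&=\sum_{x,x'}Q(x,x')\Big[u(x)\,k(w_\dagger;x,x')+n(w_\dagger)\Big(\frac1{\tau_{w_*}(x)}-u(x)\Big)\Big]\\
&=\frac12\sum_{x,x'}Q(x,x')V(x,x')=0 .
\end{align*}
But $u-1$ takes both signs on $\Z$, so $\tau_{w_\dagger}$ is not proportional to $\tau_*$.
This contradicts (I). \qed

\end{document}
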